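# The critical modulus of continuity for regularized identification of an elliptic coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization of the convex energy least-squares functional selects the coefficient of minimal norm among those that reproduce the data. We study when this is the true coefficient, for exact data and an admissible set given by pointwise bounds. It is the true one if the latter has modulus of continuity $s^{1/2}|\log s|^\kappa$ with $\kappa\le 1/4$ and the source is bounded and nonzero almost everywhere. For every $\kappa>1/4$ and every dimension $d\ge3$, we construct such a coefficient and a positive Hölder continuous source for which the regularized solutions converge to a wrong limit. For $d\ge3$, uniqueness of characteristics has a different threshold, $\kappa=0$. Both results follow from a change of variables that doubles the regularity of the current, and from a converse for small perturbations of a constant field.

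*Keywords:* Inverse problem; Parameter identification; Regularization; Identifiability; Zygmund class; Convex integration

## 1. Introduction

In groundwater flow and heat conduction, a material parameter often has to be inferred from an observed steady state. The standard model is the boundary value problem

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

Here $a$ is a positive scalar coefficient, and we call $a\nabla u$ the *current*. For a given source $f$, the direct problem defines a map $a\mapsto u=F(a)$. The inverse problem asks for $a$, given a measurement $z$ of $u$.

One may read (1) as a first-order equation for $a$ and integrate along its characteristics, which are the integral curves of $\nabla u$ (see [17]). Alternatively, one may minimize the convex functional

$$\mathcal J(b)=\frac12\int_\Omega b\,|\nabla(F(b)-z)|^2. \tag{2}$$

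Khan and Rouhani [14] apply iterative regularization to (2). The limit in their convergence theorem is the minimizer of smallest norm. For admissible sets given by pointwise bounds, see also [11].

Known identifiability theorems do not say whether this limit is the coefficient that produced the data. For strictly positive $f$, Bonito et al. [2] prove identifiability within $H^1$ and, under further conditions, within $H^s$ for $s>1/2$. They leave the bounded measurable case open. Bachmayr and Nguyen [1] allow $f$ to change sign and work within $BV\cap C^{0,\alpha}$. These results restrict both coefficients being compared, whereas under pointwise constraints the minimal norm element is a priori only bounded. The recent counterexamples for Calderón's problem (see [5]) concern boundary data rather than an interior solution.

The objective of this work is to find how far "the minimal norm element" can be improved to "the true coefficient". Let the true coefficient have modulus of continuity $s^{1/2}|\log s|^\kappa$. For $d\ge3$, the improvement holds for all such coefficients and all bounded positive sources exactly when $\kappa\le1/4$. The characteristics are always unique exactly when $\kappa\le 0$.

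The positive statements do not follow from the Hölder regularity of $\nabla u$, since uniqueness for transport equations fails for general fields that are much closer to Lipschitz [9,15]. We show that the current is twice as regular in coordinates that are harmonic for the *reciprocal* coefficient $1/a$. Conversely, every small, compactly supported, transversal perturbation of a constant field with this doubled regularity is a current in suitable coordinates. Neither direction loses a logarithm.

Several tools are borrowed. The use of harmonic coordinates to gain regularity is classical [7]. The converse adapts the iteration of Nash [16] and Källén [13], with the commutator estimate of [6] and a removal of oscillatory errors similar to [4]. The uniqueness proof uses renormalization [8] and an average over scales in the spirit of [3]. The counterexample combines alternating shears [9,15] with a variant of Kahane's stopped random walk [12].

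Section 2 formulates the problem and states the main result. Section 3 establishes the change of variables and the positive statements, and Section 4 gives the counterexamples. Some remarks and two auxiliary lemmas close the paper.

## 2. Problem formulation and regularization

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $0<c_1<c_2$, and set

$$A=\{b\in L^2(\Omega): c_1\le b\le c_2\}.$$

Let $f\in L^\infty(\Omega)$, and let the data be exact: $z=F(a)$ with $a\in A$. The set of minimizers of (2) is then $S(\mathcal J)=\{b\in A:F(b)=z\}$. The regularized problem is

$$\min_{b\in A}\ \mathcal J(b)+\frac\epsilon2\|b\|_{L^2}^2. \tag{3}$$

The following standard fact is the counterpart of [14, Lemma 2.2]. We include a proof because the trilinear form of [14] is not continuous for the $L^2$ norm of the coefficient.

**Lemma 2.1.** *Problem (3) has a unique solution $a_\epsilon$. As $\epsilon\to0$, it converges strongly in $L^2$ to the minimal norm element $a^*$ of $S(\mathcal J)$.*

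**Proof.** We have

$$\mathcal J(b)=\frac12\int b|\nabla z|^2-\int fz+\sup_{\varphi\in H_0^1}\int\Big(f\varphi-\frac b2|\nabla\varphi|^2\Big).$$

Hence $\mathcal J$ is convex and weakly lower semicontinuous on the weakly compact set $A$, so $a_\epsilon$ and $a^*$ exist and are unique. Comparison with $a^*$ gives $\|a_\epsilon\|\le\|a^*\|$ and $\mathcal J(a_\epsilon)\to0$. Thus $a^*$ is the only weak limit point, and the norms converge. $\square$

For $0<\alpha<1$ and $\kappa\ge0$, put $\omega(s)=s^\alpha\log^\kappa(e/s)$ on $(0,1]$. We often use

$$\tau^\alpha\omega(s)\le\omega(\tau s)\le\omega(\tau)\,\omega(s),\qquad 0<\tau,s\le1. \tag{4}$$

The class $C^\omega$ consists of bounded functions with $|g(x+h)-g(x)|\le C\omega(|h|)$ for $|h|\le1$. The Zygmund-type class $\Lambda^{\omega^2}$ consists of bounded continuous functions with

$$|\Delta_h^2g(x)|\le C\omega(|h|)^2,\qquad \Delta_h^2g(x):=g(x+h)-2g(x)+g(x-h).$$

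**Theorem 2.2.** *Let $\omega(s)=s^{1/2}\log^\kappa(e/s)$.*

*(a) Let $\kappa\le1/4$, $a\in A\cap C^\omega_{\rm loc}(\Omega)$, and $f\in L^\infty(\Omega)$ with $f\ne0$ a.e. Then $S(\mathcal J)=\{a\}$, and so $a_\epsilon\to a$.*

*(b) Let $\kappa>1/4$ and $d\ge3$. There exist $a\in A\cap C^\omega$ and $f\in C^\omega$ with $\inf f>0$ such that $a^*\ne a$.*

*(c) Let $\kappa=0$, $a\in A\cap C^\omega_{\rm loc}(\Omega)$ and $f\in L^\infty(\Omega)$. Then every initial value problem for $\dot x=\nabla z(x)$ in $\Omega$ has a unique local solution.*

*(d) Let $\kappa>0$ and $d\ge3$. Then the conclusion of (c) fails for some $a\in A\cap C^\omega$ and $f\in C^\omega$ with $\inf f>0$.*

## 3. Regularity of the current

For an orientation-preserving $C^1$ diffeomorphism $\Phi$ and a bounded field $W$, the Piola transform is

$$\Phi_*W=\frac{D\Phi\,W}{\det D\Phi}\circ\Phi^{-1}.$$

If $\nabla\cdot W$ is bounded, a change of variables in the weak formulation gives

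$$\nabla\cdot\Phi_*W=\frac{\nabla\cdot W}{\det D\Phi}\circ\Phi^{-1}. \tag{5}$$

When one direction is distinguished, we write $n=d-1$ and $y=(t,x)\in\mathbb R\times\mathbb R^n$, with basis $e_0,\dots,e_n$.

**Theorem 3.1.** *Let $d\ge2$, $0<\alpha<1$ and $\kappa\ge0$.*

*(a) Let $a\in C^\omega_{\rm loc}(\Omega)$ be positive, and let $u\in H^1_{\rm loc}$ solve $-\nabla\cdot(a\nabla u)=f$. Assume either that $f=0$, or that $f$ is bounded and $\alpha\le1/2$. Near each point there is a diffeomorphism $\Phi$ with $D\Phi\in C^\omega$ such that $\Phi_*(a\nabla u)\in C^\omega\cap\Lambda^{\omega^2}$.*

*(b) For each $\eta\in(0,1/2]$ there is $\epsilon_0>0$ with the following property. Let $v:\mathbb R^d\to\mathbb R^n$ be continuous and compactly supported, with $|v|\le\epsilon_0$ and $|\Delta_h^2v|\le\epsilon_0\omega(|h|)^2$. Then there is a diffeomorphism $\Psi$ of $\mathbb R^d$, equal to the identity outside a compact set, with $D\Psi\in C^\omega$ and $|D\Psi-I|\le\eta$, such that*

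$$\Psi_*(1,v)=\tilde a\nabla U,\qquad U=t\circ\Psi^{-1},\qquad \tilde a=\frac{\det D(\Psi^{-1})}{|\nabla U|^2}\in C^\omega. \tag{6}$$

Layered media explain (a). Suppose that $\nabla\cdot(a^{-1}\nabla\varphi)=0$. Across an interface, the tangential gradients of $u$ and $\varphi$ are continuous, and so are $a\partial_\nu u$ and $a^{-1}\partial_\nu\varphi$. Hence $\nabla u\cdot\nabla\varphi$ does not jump.

**Proof of (a).** On a ball of radius $R$ about the given point, solve

$$\nabla\cdot(a^{-1}\nabla\Phi^k)=0$$

with the $k$-th coordinate function as boundary value. By Schauder theory [10, §8.11], $\nabla u$ and $D\Phi$ are locally in $C^{0,\beta}$ for every $\beta<\alpha$. The rescaled Schauder estimate for $\Phi-\mathrm{id}$ gives $|D\Phi-I|\le CR^{\alpha/2}$. For small $R$, therefore, $\Phi$ is a diffeomorphism.

Let $B$ be a smaller ball, and let $\chi\in C_c^\infty(B)$ equal one on $\frac12B$. Let $\mathcal N$ be the Newtonian potential, normalized by $\Delta\mathcal Ng=g$. Set

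$$\psi=\mathcal N(\chi\log a),\qquad H=D^2\psi,$$

so that $\operatorname{tr}H=\log a$ on $\frac12B$. All estimates below are uniform for $y\in\frac14B$ and small $s$. Lemma A.1 with $m=1$, applied to $\chi\,(\log a-\log a(y))$, shows that $H\in C^\omega(\frac14B)$.

Put $q=a/a(y)$ and

$$E=(1-q)\big(\nabla u-\nabla u(y)\big)+(1-q+\log q)\nabla u(y).$$

On $\frac12B$ we have

$$\Delta\big(u+\nabla u(y)\cdot\nabla\psi\big)=\nabla\cdot E-f/a(y).$$

Consequently, up to the gradient of a uniformly bounded harmonic function,

$$\nabla u+H\nabla u(y)=\nabla\nabla\cdot\mathcal N(\chi E)-\nabla\mathcal N(\chi f)/a(y). \tag{7}$$

Each term of $E$ contains two Hölder continuous factors that vanish at $y$. Thus $\chi E$ satisfies the hypothesis of Lemma A.1 with bound $Cs^\gamma$, for some $\gamma\in(\alpha,1)$. The oscillation of (7) on $B_s(y)$ is therefore at most $Cs^\gamma$. Since $H\in C^\omega$ and $B$ is arbitrary, $\nabla u$ is locally in $C^\omega$.

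It follows that $\chi E$ satisfies the same hypothesis with bound $C\omega(s)^2$, and we apply the lemma with $m=2$. Write $g\equiv g'$ if $g-g'$ differs on $B_s(y)$ from an affine function by at most $C\omega(s)^2$. The source contributes an error $Cs$, which is admissible when $\alpha\le1/2$. The same reasoning applies to $\Phi^k$, with $1/a$ and $-H$ in place of $a$ and $H$. We obtain

$$\log a=\operatorname{tr}H,\qquad \nabla u\equiv-H\nabla u(y),\qquad D\Phi\equiv D\Phi(y)H. \tag{8}$$

The field $Y=aD\Phi\nabla u/\det D\Phi$ is a smooth function of $(\log a,\nabla u,D\Phi)$. These arguments oscillate by at most $C\omega(s)$ on $B_s(y)$. Taylor's formula and (8) give

$$Y\equiv Y(y)(\operatorname{tr}H-\operatorname{tr}H)+\frac{a(y)D\Phi(y)}{\det D\Phi(y)}\big(H\nabla u(y)-H\nabla u(y)\big)=0.$$

Because $Y\in C^\omega$, the affine function approximating $Y$ on $B_s(y)$ has slope at most $C\omega(s)/s$. On balls of comparable radius, $\Phi^{-1}$ is affine up to an error $Cs\,\omega(s)$. Hence $Y\circ\Phi^{-1}$ is affine up to an error $C\omega(s)^2$, which bounds its second differences. $\square$

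Part (b) requires some linear algebra. For a matrix $M$ near $I$, put $G=(M^TM)^{-1}$ and define $\mathcal V(M)\in\mathbb R^n$ by $\mathcal V_i=G_{i0}/G_{00}$. Then

$$\nu:=M(1,\mathcal V(M))=M^{-T}e_0/|M^{-T}e_0|^2.$$

Thus (6) follows once we solve

$$\mathcal V(D\Psi)=v. \tag{9}$$

Write $\mathcal V(M+E)=\mathcal V(M)+\mathcal L_ME+\mathcal Q_M(E)+O(|E|^3)$, with $\mathcal L_M$ linear and $\mathcal Q_M$ quadratic. We need three properties.

First, differentiate the relations $\nu\cdot Me_i=0$, $1\le i\le n$, in the direction $b\otimes\zeta$. With $\zeta^*=M^{-T}\zeta$, this gives

$$\Big[M\big(0,\mathcal L_M(b\otimes\zeta)\big)+(\zeta^*\cdot\nu)\,b+(\nu\cdot b)\,\zeta^*\Big]\cdot Me_i=0. \tag{10}$$

The contributions of the last two terms cancel if $b$ is the reflection of $\zeta^*$ in $\nu^\perp$. Set $P(M)=(I-2\nu\otimes\nu/|\nu|^2)M^{-T}$. Since the matrices $\zeta\otimes\zeta$ span the symmetric matrices,

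$$\mathcal L_M(P(M)S)=0\quad\text{for every symmetric }S. \tag{11}$$

Second, if $\zeta_0\ne0$, then (10) shows that $b\mapsto\mathcal L_M(b\otimes\zeta)$ is invertible on $\{b_0=0\}$ at $M=I$. The same is then true for $M$ near $I$.

Third, for $\zeta=e_0\pm e_i$ we have $b:=P(I)\zeta=-e_0\pm e_i$ and $b\cdot\zeta=0$. For $M=I+sb\otimes\zeta$ one finds

$$G=I-2s(e_i\otimes e_i-e_0\otimes e_0)+2s^2\,b\otimes b,$$

so $\mathcal Q_I(b\otimes\zeta)=\mp2e_i$. List these $2n$ vectors $\zeta$ as $\zeta_m$, and put $q_m(M)=\mathcal Q_M(P(M)\zeta_m\otimes\zeta_m)$. For $M$ near $I$ there are smooth positive functions $\mu_m$ with

$$\sum_m\mu_m(M,R)\,q_m(M)=R,\qquad |R|\le1. \tag{12}$$

Indeed, give weight one to the vectors $e_0+e_i$ and solve for the other $n$ weights. At $M=I$ these equal $1+R_i/2$.

In the rest of this construction, $g=O(\eta)$ means that $\sup|D^kg|\le C_k\eta$ for every $k\ge0$.

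**Lemma 3.2.** *For every integer $p\ge1$ there is a ball $\mathcal U$ about $I$ with the following property. Let $\lambda\ge1$, let $\delta>0$ be small, and let $M:\mathbb R^d\to\mathcal U$ satisfy $DM=O(\delta)$. Let $R=O(1)$ be compactly supported with values in $\mathbb R^n$. Then there is a smooth $w$, supported within distance one of $\operatorname{supp}R$, such that*

$$|Dw|\le C\delta,\qquad |D^2w|\le C\delta\lambda,\qquad |\mathcal V(M+Dw)-\mathcal V(M)-\delta^2R|\le C\delta^2(\lambda^{-p}+\delta).$$

*The constant $C$ and the required smallness of $\delta$ depend only on $d$, $p$ and the constants in the hypotheses.*

**Proof.** Choose distinct positive integers $\tau_{km}$ for $1\le k\le p$ and $1\le m\le2n$. Let

$$w_1=\sum_{k,m}P(M)\nabla\phi_{km},\qquad \phi_{km}=-(\lambda\tau_{km})^{-2}c_{km}(y)\cos(\lambda\tau_{km}\zeta_m\cdot y).$$

Consider one summand, with $c_{km}=O(\eta)$. Its derivative is $c_{km}\cos(\cdot)\,P(M)\zeta_m\otimes\zeta_m$, plus sine and cosine terms with coefficients $O(\eta/\lambda)$. When $\mathcal Q_M$ is applied to this derivative, the nonoscillating term is

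$$\tfrac12c_{km}^2\,q_m(M)+O(\eta^2/\lambda). \tag{13}$$

We choose the amplitudes successively, starting from $R_1=R$. Suppose that $R_k=O(\lambda^{1-k})$ is supported within $(k-1)/p$ of $\operatorname{supp}R$. Take $\eta_k^2=C\lambda^{1-k}\ge\sup|R_k|$. Take a cutoff $\chi_k=O(1)$ that equals one on $\operatorname{supp}R_k$ and is supported within $k/p$ of $\operatorname{supp}R$. Set

$$c_{km}=\eta_k\chi_k\sqrt{2\mu_m(M,R_k/\eta_k^2)}.$$

By (12), the terms (13) sum over $m$ to $R_k-R_{k+1}$, where $R_{k+1}=O(\lambda^{-k})$ is supported in $\operatorname{supp}\chi_k$.

By (11), only terms containing $DM$ survive in $\mathcal L_MDw_1$. Therefore

$$\delta^{-1}\mathcal L_MDw_1+\mathcal Q_M(Dw_1)=R-R_{p+1}+\operatorname{Re}\sum_\xi g_\xi\,e^{i\lambda\xi\cdot y},\qquad g_\xi=O(1). \tag{14}$$

Here $\xi$ runs through a fixed finite set. Each $\xi_0$ is nonzero, because the $\tau_{km}$ are distinct. We take $\mathcal U$ so small that the invertibility property above holds for all these $\xi$.

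Given $g=O(\eta)$, we can then solve $\mathcal L_M(b\otimes\xi)=g$ with $b=O(\eta)$ of the same support, and

$$\mathcal L_MD\big((i\lambda)^{-1}b\,e^{i\lambda\xi\cdot y}\big)=\big(g+O(\eta/\lambda)\big)e^{i\lambda\xi\cdot y}.$$

Using this $p$ times for each $\xi$, we find a real $w_2$ such that $\mathcal L_MDw_2$ cancels the last sum in (14) up to an error $C\lambda^{-p}$. It satisfies $|Dw_2|\le C$ and $|D^2w_2|\le C\lambda$. Taylor's formula gives the assertion for $w=\delta w_1+\delta^2w_2$. $\square$

**Proof of Theorem 3.1(b).** Fix $p>4\alpha/(1-\alpha)$. For small $\sigma$ and $\epsilon$, to be chosen in this order, set

$$\lambda=\sigma^{-(1-\alpha)/2},\qquad \ell_j=\sigma^j,\qquad \delta_j=\epsilon\,\omega(\ell_j),\qquad \epsilon_0=\epsilon^3.$$

Starting from $\Psi_0=\mathrm{id}$, we construct smooth maps with $D\Psi_j\in\mathcal U$ and

$$|D^2\Psi_j|\le\delta_j/\ell_j,\qquad |\mathcal V(D\Psi_j)-v|\le\delta_j^2. \tag{15}$$

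Let a bar denote convolution with an even nonnegative mollifier of radius $\ell_j$. Put $M=D\overline{\Psi_j}$ and $R=\delta_j^{-2}(\bar v-\mathcal V(M))$. In the variable $y/\ell_j$, (15) gives

$$DM=O(\delta_j),\qquad \bar v-\overline{\mathcal V(D\Psi_j)}=O(\delta_j^2).$$

The commutator $\overline{\mathcal V(D\Psi_j)}-\mathcal V(M)$ is also $O(\delta_j^2)$. To see this near a point $y$, subtract from $\mathcal V$ its first-order Taylor polynomial at $D\Psi_j(y)$. This leaves the commutator unchanged and makes both of its terms $O(\delta_j^2)$. Hence $R=O(1)$.

Take $w$ from Lemma 3.2, scale it back, and put $\Psi_{j+1}=\overline{\Psi_j}+w$. Since the mollifier is even, $|v-\bar v|\le C\epsilon\delta_j^2$. With $C$ independent of $j,\sigma,\epsilon$, we get

$$|D\Psi_{j+1}-D\Psi_j|\le C\delta_j,\qquad |D^2\Psi_{j+1}|\le C\lambda\delta_j/\ell_j,$$

$$|\mathcal V(D\Psi_{j+1})-v|\le C(\lambda^{-p}+\epsilon)\delta_j^2.$$

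By (4), $\delta_{j+1}\ge\sigma^\alpha\delta_j$. So (15) persists provided that $C\lambda\le\sigma^{\alpha-1}$ and $C(\lambda^{-p}+\epsilon)\le\sigma^{2\alpha}$. Both inequalities hold for small $\sigma$ and then small $\epsilon$.

Also by (4), $\sum_{i\ge j}\delta_i\le C_\sigma\delta_j$. Decreasing $\epsilon$ therefore keeps $D\Psi_j$ in $\mathcal U$ and within $\eta$ of $I$. Every $\Psi_j$ is the identity beyond distance $2\sum_i\ell_i$ from $\operatorname{supp}v$. Hence the maps converge in $C^1$ to a diffeomorphism $\Psi$ satisfying (9). Finally, for $\ell_{j+1}<|h|\le\ell_j$,

$$|D\Psi(y+h)-D\Psi(y)|\le2\sup|D\Psi-D\Psi_j|+|h|\,\delta_j/\ell_j\le C\omega(|h|).\qquad\square$$

**Proof of Theorem 2.2(a).** Let $b\in S(\mathcal J)$, and put $r=(b-a)/a$ and $W=a\nabla z$. Then $\nabla\cdot W=-f$ and $\nabla\cdot(rW)=0$.

Since $\kappa\le1/4$, Theorem 3.1(a) shows that $\Phi_*W$, multiplied by a smooth cutoff, satisfies the hypotheses of Lemma A.2. The product rule in that lemma is local, and by (5) it is invariant under $\Phi$. It therefore holds for $W$ in $\Omega$. By induction,

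$$\nabla\cdot(r^kW)=(k-1)r^kf,\qquad k\ge0. \tag{16}$$

Polynomial approximation gives $\nabla\cdot(g(r)W)=(rg'(r)-g(r))f$ for every $g\in C^1(\mathbb R)$. Taking $g(r)=\sqrt{r^2+\tau^2}$ and letting $\tau\to0$, we find $\nabla\cdot(|r|W)=0$. Testing with $z\in H_0^1(\Omega)$ yields $\int|r|\,a|\nabla z|^2=0$, so $rW=0$. Now (16) with $k=2$ gives $r^2f=0$, and hence $b=a$. $\square$

**Proof of Theorem 2.2(c).** Here $\Phi_*W$ has second differences bounded by $C|h|$. By a classical theorem of Zygmund, such a function has modulus of continuity $Cs\log(e/s)$. Osgood's criterion shows that its integral curves are unique. The map $\Phi$ sends integral curves of $\nabla z$ to those of a positive continuous multiple of $\Phi_*W$. Such a factor only causes a uniquely determined change of time. $\square$

## 4. A counterexample

We first construct shear profiles whose slope is large on most of the line, although their second differences are small.

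**Lemma 4.1.** *For integers $m,L\ge1$ there is a continuous $1$-periodic function $s$, affine on each interval of the grid $16^{-m}\mathbb Z$, such that*

$$|s|\le4^{-m},\qquad |s'|\le L,\qquad |\Delta_h^2s|\le C|h|,$$

*with an absolute constant $C$. The fraction of grid intervals on which $|s'|\ne L$ is at most $2^{-\lfloor m/(4L^2)\rfloor}$.*

**Proof.** Start with $s^{(m)}=0$. For $m\le k<2m$, consider each interval of the grid $4^{-k}\mathbb Z$ on which the slope of $s^{(k)}$ has modulus less than $L$. Add $0,1,-1,0$ to the slope on its four quarters, keeping the endpoint values. This defines $s^{(k+1)}$. Put $s=s^{(2m)}$, so that $|s-s^{(k)}|\le4^{-k}$.

The jump of the slope at a node is at most $2$ when the node is created, and it never changes afterwards. Hence $|\Delta_h^2s^{(k)}|\le4|h|$ for $|h|\le4^{-k}$. Choosing $4^{-k}$ comparable to $|h|$ bounds $\Delta_h^2s$. For $|h|<16^{-m}$ use $k=2m$, and for $|h|>4^{-m}$ use the bound on $|s|$.

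At a uniformly chosen point, the successive slopes form a symmetric random walk with step variance $1/2$, stopped at $\pm L$. From any starting value, its mean stopping time is at most $2L^2$. It therefore survives each block of $4L^2$ steps with conditional probability at most $1/2$. $\square$

**Lemma 4.2.** *Let $d\ge3$, $\alpha=1/2$ and $\kappa>1/4$. There are a compactly supported $v\in\Lambda^{\omega^2}$ with $\nabla_x\cdot v=0$ and a nonzero compactly supported $\theta\in L^\infty(\mathbb R^d)$ such that*

$$\partial_t\theta+\nabla_x\cdot(\theta v)=0\quad\text{in }\mathbb R^d.$$

*The field $v$ can be taken as small as Theorem 3.1(b) requires.*

**Proof.** *The field.* Choose $\gamma\in(0,1/2)$ with $\gamma+2\kappa>1$. Put $L_m=\lceil m^\gamma\rceil$ and $\tau_m=m^{-2\kappa}/L_m$, and let $s_m$ be the profile of Lemma 4.1 for $(m,L_m)$. Fix a large odd integer $m_0$. Then $T=\sum_{m\ge m_0}\tau_m$ is finite.

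Divide $[0,T)$ into consecutive intervals of lengths $\tau_m$. In the $m$-th interval choose a nonnegative smooth bump $\eta_m(t)$ with

$$\int\eta_m=33/L_m,\qquad |\eta_m^{(k)}|\le Cm^{2\kappa}\tau_m^{-k}\quad(k\le2).$$

Let $\chi\in C_c^\infty(\mathbb R^n)$ equal one on $[-2,3]^n$. For odd $m$ set

$$v_m=\eta_m(t)\,(e_1\partial_2-e_2\partial_1)\Big(\chi(x)\int_0^{x_2}s_m\Big).$$

For even $m$, exchange the indices $1$ and $2$. Put $v=\sum v_m$ for $t\ge0$, and $v(-t,x)=-v(t,x)$.

We have $|v_m|\le Cm^{2\kappa}4^{-m}$. For $|h|\le4^{-m}$, Lemma 4.1 and the product rule for differences give

$$|\Delta_h^2v_m|\le Cm^{2\kappa}\big(|h|+|h|^2L_m\tau_m^{-2}\big)\le Cm^{2\kappa}|h|,$$

because $L_m\tau_m^{-2}$ grows polynomially. Thus, for all $|h|\le1$,

$$|\Delta_h^2v_m|\le Cm^{2\kappa}\min(|h|,4^{-m})\le C\omega(|h|)^2.$$

The supports are disjoint, so at most three pieces contribute to any second difference. Hence $v\in\Lambda^{\omega^2}$.

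*Collapsing segments.* The flow $X_t$ of $v$ is bi-Lipschitz and preserves volume for $0\le t<T$. It converges uniformly to a map $X_T$. The coordinates $x_3,\dots,x_n$ do not move, and we suppress them.

For large $m_0$, trajectories starting near $[0,1]^2$ stay where $\chi=1$. An odd step then acts as the shear

$$x\mapsto x+\frac{33}{L_m}\,s_m(x_2)\,e_1,$$

and an even step acts in the same way with the indices exchanged. Call the argument of $s_m$ the *active coordinate*.

Call $x\in[0,1]^2$ *good* if, at every step $m$, the active coordinate of its trajectory lies in a grid interval with $|s_m'|=L_m$, at distance greater than $32^{-m}$ from the endpoints. The shears preserve measure on the torus. The points that are not good therefore have measure at most

$$\sum_{m\ge m_0}\big(2^{-\lfloor m/(4L_m^2)\rfloor}+2^{1-m}\big).$$

Since $\gamma<1/2$, this is less than one for large $m_0$.

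Let $x$ be good, and let $\varepsilon_m=\pm1$ be the signs of the slopes that its trajectory meets. For a nearby trajectory, let $z_m$ be the displacement of the active coordinate at step $m$, and let $z_{m_0-1}$ be the initial displacement in $x_1$. As long as $|z_m|\le32^{-m}$, we have exactly

$$z_{m+1}=z_{m-1}+33\,\varepsilon_mz_m. \tag{17}$$

The maps $p\mapsto1/(p\pm33)$ are contractions of $[-1,1]$ into $[-1/32,1/32]$. Hence the signs determine a unique sequence with

$$p_m=\frac1{p_{m+1}-33\varepsilon_m},\qquad |p_m|\le\frac1{32}.$$

The rule $z_m=p_mz_{m-1}$ solves (17). If $|z_{m_0-1}|\le\ell:=32^{1-m_0}$, it gives $|z_m|\le32^{-m}$ for all $m$. With $p(x)=p_{m_0}$, it follows that $X_T$ is constant on the segment

$$\{x+\xi\,(1,p(x)):|\xi|\le\ell\}.$$

All points of this segment meet the same signs as $x$. Therefore two such segments that intersect have the same slope.

*The solution.* By Fubini's theorem there is $c$ such that $E=\{y:(c,y)\text{ is good}\}$ has positive measure. The segments through distinct points $(c,y)$, $y\in E$, are disjoint. This forces $|p(c,y)-p(c,y')|\le|y-y'|/\ell$. Hence

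$$\Gamma(\xi,y)=\big(c+\xi,\ y+\xi\,p(c,y)\big)$$

is bi-Lipschitz on $[-\ell/2,\ell/2]\times E$.

The image under $\Gamma$ of the signed measure $\operatorname{sign}(\xi)\,d\xi\,dy$ has a bounded nonzero density $\theta_0$. If $n>2$, multiply it by the indicator of the unit cube in the suppressed variables. Since $X_T\circ\Gamma$ is independent of $\xi$, we have $\int\theta_0\,\varphi\circ X_T=0$ for every continuous $\varphi$.

Thus the solution $\theta(t)=\theta_0\circ X_t^{-1}$ tends weakly to zero as $t\to T$. Extend it by zero for $t\ge T$, and evenly to $t<0$. This is the required solution. Replacing $(v,\theta)$ by $(\epsilon v(\epsilon t,x),\theta(\epsilon t,x))$ makes the field as small as desired. $\square$

**Proof of Theorem 2.2(b).** Apply Theorem 3.1(b) to the field of Lemma 4.2, and put $\rho=\tilde a\,(\theta\circ\Psi^{-1})$. By (5) and (6),

$$\nabla\cdot(\tilde a\nabla U)=0,\qquad \nabla\cdot(\rho\nabla U)=0.$$

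The functions $\tilde a-1$, $U-t$ and $\rho\ne0$ have compact support. We may take $|\tilde a-1|$ and $|\nabla U-e_0|$ as small as we wish.

We now insert this local example into $\Omega$. Let $u_1\in H_0^1(\Omega)$ solve $-\Delta u_1=1$. It is smooth and positive in $\Omega$, and vanishes continuously on $\partial\Omega$. Choose Cartesian coordinates with $0\in\Omega$ and $\nabla u_1(0)=ke_0$, $k>0$.

For small $R$, cut off the first-order Taylor remainder of $u_1$ at $0$. This gives a smooth $u_0$, equal to $u_1(0)+kt$ in $B_R$ and to $u_1$ outside $B_{2R}$. In $B_{2R}$ it satisfies $|\nabla u_0|\ge k/2$ and $|\Delta u_0|\le C_0$, with $C_0$ independent of $R$.

After a dilation, $\tilde a-1$, $U-t$ and $\rho$ are supported in $B_R$. Then $u=u_0+k(U-t)$ belongs to $H_0^1(\Omega)$ and satisfies

$$\nabla\cdot(\tilde a\nabla u)=\Delta u_0,\qquad \nabla\cdot(\rho\nabla u)=0.$$

Moreover, $\tilde a|\nabla u|^2\ge k^2/8$ in $B_{2R}$.

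The interval $u(B_{2R})$ has length at most $CR$. Choose a smooth nonincreasing $g$ with $g'=-24C_0/k^2$ on this interval, $g'=0$ outside its $R$-neighborhood, and $|g-1|\le CR$. Define

$$a=g(u)\,\tilde a,\qquad f=-g'(u)\,\tilde a|\nabla u|^2-g(u)\Delta u_0. \tag{18}$$

Then (1) holds. For small $R$, we have $f\ge C_0$ in $B_{2R}$ and $f\ge1/2$ elsewhere. Both $a$ and $f$ are constant near $\partial\Omega$ and belong to $C^\omega$. Since $a$ is uniformly close to one, multiplying $a$ and $f$ by $(c_1+c_2)/2$ places the range of $a$ in a compact subset of $(c_1,c_2)$.

We may assume that $\int a\rho\ne0$. Otherwise choose $\varphi\in C_c^\infty(\Omega)$ with $\int a\varphi\rho\ne0$, and replace $a$ and $f$ by

$$(1+\tau\varphi)\,a\quad\text{and}\quad(1+\tau\varphi)f-\tau a\nabla u\cdot\nabla\varphi.$$

For small $\tau\ne0$, this keeps (1), the regularity, the admissibility of $a$ and the positivity of $f$.

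For small $|s|$ we now have $a+s\rho\in A$ and $F(a+s\rho)=u=F(a)$. For one sign of $s$, we also have $\|a+s\rho\|_{L^2}<\|a\|_{L^2}$. Hence $a^*\ne a$. $\square$

**Proof of Theorem 2.2(d).** Write $x'=(x_1,x_2)$, and let $\chi(t,x)$ be a cutoff of small support that equals one near the origin. For small $\epsilon$, put

$$v=\epsilon\,(e_1\partial_2-e_2\partial_1)\big(\chi\,x_1x_2\log^{1+2\kappa}(1/|x'|)\big).$$

We have $|D^2v|\le C\epsilon|x'|^{-1}\log^{2\kappa}(1/|x'|)$ on the support of $\chi$. This gives $|\Delta_h^2v|\le C\epsilon\,\omega(|h|)^2$ where $|x'|\ge2|h|$. Where $|x'|\le3|h|$, the field differs by at most $C\epsilon\,\omega(|h|)^2$ from the smooth field

$$\epsilon\chi\log^{1+2\kappa}(e/|h|)\,(x_1e_1-x_2e_2),$$

which yields the same bound. Thus Theorem 3.1(b) applies.

Near the origin the plane $x_2=0$ is invariant, and on it $\dot x_1=\epsilon x_1\log^{1+2\kappa}(1/|x_1|)$. Since $\kappa>0$, this equation has a positive solution issuing from zero, as well as the zero solution. By (6), the images of these two trajectories under $\Psi$ are, after reparametrization, distinct integral curves of $\nabla U$ through one point. The construction leading to (18) places them in $\Omega$. $\square$

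## 5. Concluding remarks

The two thresholds have a simple explanation. In the new coordinates, the gradient of the current has dyadic pieces of size $j^{2\kappa}$. Along a single curve the first $N$ pieces can add up to $N^{1+2\kappa}$, while in $L^2$ they add up only to $N^{1/2+2\kappa}$. Linear growth in $N$ is critical in both cases. Thus for $d\ge3$ and $0<\kappa\le1/4$, regularization recovers the coefficient even though characteristics can branch.

The failure in Theorem 2.2(b) is a property of the solution set, so no choice of step sizes or auxiliary functional removes it. It also occurs in the abstract setting of [14]. On the space spanned by $a$ and $\rho$, with the $L^2$ inner product, the trilinear form is continuous and the minimal norm solution still differs from $a$.

The sources in the counterexamples are constructed together with the coefficients, and we have not treated a prescribed source such as $f=1$. Sharpness is proved for $d\ge3$ and within the scale $s^{1/2}\log^\kappa(e/s)$.

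## Appendix

**Lemma A.1.** *Let $m\in\{1,2\}$, $0<\gamma<m$, $\mu\ge0$, $0<\beta<1$, and $\eta(s)=s^\gamma\log^\mu(e/s)$. Let $E$ be supported in $B_1(y)$ and satisfy*

$$\sup_{B_s(y)}|E|+s^\beta[E]_{C^{0,\beta}(B_s(y))}\le\eta(s),\qquad 0<s\le1.$$

*For $s\le1/4$, $D^2\mathcal NE$ differs on $B_s(y)$ from a polynomial of degree less than $m$ by at most $C\eta(s)$.*

*If $|g|\le1$ and $g$ is supported in $B_1(y)$, then $\nabla\mathcal Ng$ differs on $B_s(y)$ from an affine function by at most $Cs$, and from a constant by at most $Cs\log(e/s)$.*

**Proof.** Use a smooth dyadic partition $E=\sum_{k\ge0}E_k$, with $E_0$ supported in $B_{4s}(y)$ and $E_k$, $k\ge1$, supported where $2^ks\le|x-y|\le2^{k+2}s$. The rescaled Hölder estimate for the Newtonian potential [10, Ch. 4] gives $|D^2\mathcal NE_0|\le C\eta(s)$. For $k\ge1$, differentiating the kernel gives

$$|D^{2+m}\mathcal NE_k|\le C2^{k(\gamma-m)}\eta(s)s^{-m}\quad\text{on }B_s(y).$$

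Sum over $k$ and apply Taylor's formula.

For $g$, the corresponding bounds are $|\nabla\mathcal Ng_0|\le Cs$, $|D^3\mathcal Ng_k|\le C(2^ks)^{-1}$ and $|D^2\mathcal Ng_k|\le C$. There are at most $C\log(e/s)$ nonzero pieces. $\square$

**Lemma A.2.** *Let $W:\mathbb R^d\to\mathbb R^d$ be continuous and compactly supported, with $\nabla\cdot W\in L^\infty$ and $|\Delta_h^2W|\le C|h|\log^{1/2}(e/|h|)$ for $|h|\le1$. If $r_i\in L^\infty$ and $\nabla\cdot(r_iW)\in L^\infty$ for $i=1,2$, then*

$$\nabla\cdot(r_1r_2W)=r_1\nabla\cdot(r_2W)+r_2\nabla\cdot(r_1W)-r_1r_2\,\nabla\cdot W.$$

**Proof.** We may assume that the $r_i$ have compact support. It suffices to prove that

$$I:=\int\big(2r\,\nabla\cdot(rW)-r^2\,\nabla\cdot W\big)=0$$

for each such $r$. Polarizing this identity and applying it to $r_1$ and $\varphi r_2$, with $\varphi$ a test function, then gives the assertion.

Let $K$ be a radial Schwartz function with $\hat K=1$ for $|\xi|\le1$ and $\hat K=0$ for $|\xi|\ge2$. Write $K_j=2^{jd}K(2^j\cdot)$ and $g^j=K_j*g$. Since $K$ is even and $W$ has compact support, the hypothesis gives $\|W-W^j\|_2\le C2^{-j}j^{1/2}$ for $j\ge1$. By Plancherel's theorem,

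$$\|DW^N\|_2^2\le C+C\sum_{j=1}^N4^j\|W^j-W^{j-1}\|_2^2\le CN^2. \tag{19}$$

Plancherel's theorem also shows that the numbers $\sigma_j=2^{-j}\|\nabla r^j\|_2$ are square summable.

Set

$$I_j=-\int\big(2r\,W^{j-2}\cdot\nabla r^j+r\,r^j\,\nabla\cdot W^{j-2}\big).$$

The same expression with $W$ in place of $W^{j-2}$ converges to $I$. Also $\nabla\cdot W^{j-2}\to\nabla\cdot W$ in $L^2$. Hence

$$|I-I_j|\le Cj^{1/2}\sigma_j+o(1). \tag{20}$$

Since $\nabla K$ is odd,

$$I_j=-\iint\Big[\big(W^{j-2}(x)-W^{j-2}(y)\big)\cdot\nabla K_j(x-y)+(\nabla\cdot W^{j-2})(x)K_j(x-y)\Big]r(x)r(y)\,dx\,dy.$$

Let $\xi$ and $\xi'$ be the frequencies of the two factors $r$. Up to a constant, the symbol of this bilinear form is

$$\widehat{W^{j-2}}(-\xi-\xi')\cdot\xi\,\big(\hat K_j(\xi')-\hat K_j(\xi)\big).$$

On its support $|\xi+\xi'|\le2^{j-1}$, so it vanishes unless $2^{j-1}\le|\xi|,|\xi'|\le2^{j+2}$. We may therefore replace both factors $r$ by $\tilde r_j=r^{j+2}-r^{j-2}$.

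Let $\mathcal M_N$ be the Hardy–Littlewood maximal function of $|DW^N|$. For $j\le N$ we have $DW^{j-2}=K_{j-2}*DW^N$, and so

$$|DW^{j-2}(x')|\le C(1+2^j|x'-x|)^{d+1}\mathcal M_N(x)\quad\text{for all }x,x'.$$

The bracket in the double integral is thus bounded by

$$C2^{jd}(1+2^j|x-y|)^{-d-1}\min\{\mathcal M_N(x),\mathcal M_N(y)\}.$$

It follows that $|I_j|\le C\int\mathcal M_N\,\tilde r_j^{\,2}$. By (19) and the maximal theorem, $\|\mathcal M_N\|_2\le CN$.

Average (20) over $N/2<j\le N$ and use the Cauchy–Schwarz inequality to obtain

$$|I|\le C\Big(\sum_{j>N/2}\sigma_j^2\Big)^{1/2}+C\Big\|\sum_{j>N/2}\tilde r_j^{\,2}\Big\|_2+o(1).$$

The Littlewood–Paley inequality [18] gives $\|\sum_j\tilde r_j^{\,2}\|_2\le C\|r\|_4^2$. The right side therefore tends to zero as $N\to\infty$, and $I=0$. $\square$
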